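\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\def\Di{{\mathrm{Diam}}}
\def\cE{{\cal E}}
\def\cM{{\cal M}}
\def\cO{{\cal O}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf Pointwise majorizing measure bounds for the law of a Gaussian maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ be the law of the point at which a sample continuous centered Gaussian process on a compact set attains its maximum. Fernique bounded the expected supremum by the $\mu$-average of the majorizing measure integral of $\mu$. We show that the average can be replaced by the value at any single point, and that the best constant in the resulting inequality is $2\sqrt2$. For infinite dimensional Hilbert--Schmidt ellipsoids we compute this integral at every point, up to universal constants. This gives a necessary and sufficient condition on the semiaxes for $\mu$ to be majorizing, and an ellipsoid for which it is not. Finally we show that on compact metric spaces the sup-inf majorizing measure functional is at most twice the inf-sup one, and that the factor $2$ is optimal.
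\end{abstract}

\section{Introduction}\label{s:intro}

Let $X(t)$, $t\in T$ be a centered Gaussian process and let $d(s,t)=\|X(s)-X(t)\|_{L^2}$. We assume throughout that $(T,d)$ is a compact metric space and that $X$ has continuous paths. This covers finite index sets. The maximum of $X$ is then attained at an almost surely unique point $\tau$ (\cite{KP}, Lemma 2.6), and we write $\mu_T$ for the law of $\tau$.
\smallskip

\noindent
The letter $K$ stands for universal constants, not necessarily equal at different places, and $B(t,\va)$ is a closed ball. For Borel probability measures $\mu,\nu$ on $T$ put
$$
\cM(\mu,\nu,\delta)=\int_T\int_0^{\delta}\sqrt{\ln\frac1{\mu(B(t,\va))}}\,d\va\,\nu(dt),\qquad \cM(\mu,\nu)=\cM(\mu,\nu,\infty).
$$
This is the notation of Bednorz \cite{Bed}, except that our logarithms are natural. A measure $\mu$ is called majorizing if the function $t\mapsto\cM(\mu,\delta_t)$ is bounded, where $\delta_t$ is the unit mass at $t$. The fundamental result is due to Fernique \cite{Fer75} and Talagrand \cite{Tal87}.
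\begin{theo}[Fernique, Talagrand]\label{t:FT}
We have
$$
K^{-1}\inf_\mu\sup_{t\in T}\cM(\mu,\delta_t)\ls \E\sup_{t\in T}X(t)\ls K\inf_\mu\sup_{t\in T}\cM(\mu,\delta_t).
$$
\end{theo}
The approach of \cite{Bed} is to study the supremum through the single measure $\mu_T$. It rests on the following theorem, whose first inequality goes back to Fernique \cite{Fer76} (see also \cite{Adl}, Theorem 4.2 and \cite{Tal87}).
\begin{theo}[see \cite{Bed}]\label{t:Bed}
We have
$$
\E\sup_{t\in T}X(t)\ls K\cM(\mu_T,\mu_T)\quad\mbox{and}\quad \sup_\mu\cM(\mu,\mu)\ls K\,\E\sup_{t\in T}X(t).
$$
\end{theo}
Bounds in terms of the law of a random index have been developed much further recently. Liu \cite{Liu} gave two-sided estimates by a rate-distortion integral. Zadik \cite{Zad} and Pathak and Zhivotovskiy \cite{PZ1,PZ2} connected the supremum with integrated estimation errors. Explicit constants for such functionals, in some cases optimal, are given in \cite{Inf,Mmse}. Like $\cM(\mu_T,\mu_T)$, these functionals of a law involve an average over the index. Here we ask what can be said about the function $t\mapsto\cM(\mu_T,\delta_t)$ itself. Our first result is that it is large everywhere, even outside the support of $\mu_T$.
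\begin{theo}\label{t:point}
Let $X$ be a sample continuous centered Gaussian process on a compact $(T,d)$. For every $t\in T$ and $0<\delta\ls\infty$
\begin{equation}\label{e:local}
\E\sup_{s\in B(t,\delta)}X(s)\ls 2\sqrt2\,\cM(\mu_T,\delta_t,\delta).
\end{equation}
In particular
\begin{equation}\label{e:point}
\E\sup_{s\in T}X(s)\ls 2\sqrt2\,\inf_{t\in T}\cM(\mu_T,\delta_t).
\end{equation}
The constant $2\sqrt2$ in (\ref{e:point}) is the best possible, already for finite $T$.
\end{theo}
So the distribution of one real random variable, the distance from $\tau$ to an arbitrary fixed point, controls the expected supremum. We have not found (\ref{e:point}) in the literature with any constant. Together with Theorem \ref{t:Bed} it shows that $\mu_T$ attains the conjugate functional $\sup_\mu\inf_t\cM(\mu,\delta_t)$ up to a universal factor. In \cite{Bed} and \cite{MN} measures with this property are found on finite sets by nonconstructive arguments. The averaged bound extends to processes with bounded Orlicz increments (\cite{Bed}, Proposition 1), but we show in Section \ref{s:lower} that (\ref{e:point}) does not.
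\smallskip

\noindent
The opposite question is whether $\cM(\mu_T,\delta_t)$ is bounded, that is whether $\mu_T$ is majorizing. This fails trivially if $\mu_T$ does not have full support. The main example considered in \cite{Bed} is the Hilbert--Schmidt ellipsoid, where there is no such obstruction. An upper bound for the $\mu_T$-measure of balls is proved there, and the problem of finding a suitable lower bound is left open. We give bounds that match, at every point, after integration over the radius.
\smallskip

\noindent
Let $a_1\gs a_2\gs\dots>0$ be an infinite sequence with $\|a\|^2=\sum_i a_i^2<\infty$. Let $g_i$ be independent standard Gaussian variables and
$$
\cE=\Big\{x\in\ell^2:\ \sum_i x_i^2/a_i^2\ls1\Big\},\qquad X(x)=\sum_i x_ig_i,\quad x\in\cE.
$$
Define
$$
s_n=\Big(\sum_{i>n}a_i^2\Big)^{1/2},\qquad b_n=\max\Big(a_{n+1},\frac{s_n}{\sqrt n}\Big),\qquad G=\{n\gs1:\ a_n>2b_n\}.
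$$
We call the elements of $G$ gaps. For $x\in\cE$ let $d_n(x)$ be the Euclidean distance from $(x_1,\dots,x_n)$ to the surface $\{y\in\R^n:\sum_{i\ls n}y_i^2/a_i^2=1\}$, and put
$$
\Lambda(x)=\sum_{n\in G}d_n(x)\sqrt{n\ln(a_n/b_n)}.
$$
\begin{theo}\label{t:ell}
For every such ellipsoid and every $x\in\cE$
$$
K^{-1}(\|a\|+\Lambda(x))\ls\cM(\mu_{\cE},\delta_x)\ls K(\|a\|+\Lambda(x)).
$$
\end{theo}
\begin{coro}\label{c:ell}
The measure $\mu_\cE$ has full support in $\cE$. It is majorizing if and only if
\begin{equation}\label{e:crit}
\sum_{n\in G}a_n\sqrt{n\ln(a_n/b_n)}<\infty.
\end{equation}
If $a_n\ls La_{n+1}$ for all $n$, then $\sup_x\cM(\mu_\cE,\delta_x)\ls K(1+\sqrt{\ln L})\|a\|$. If (\ref{e:crit}) fails, as it does for $a_1=1$, $a_{n+1}=a_n\exp(-a_n^{-2})$, then $\cM(\mu_\cE,\delta_x)=\infty$ whenever $\sum_ix_i^2/a_i^2<1$.
\end{coro}
Since $\E\sup_\cE X$ is of order $\|a\|$, the law of the maximizer is a majorizing measure of optimal order when the ratios $a_n/a_{n+1}$ are bounded. This includes $a_n=1/(\sqrt n\ln(n+1))$, for which Dudley's entropy integral diverges. On the other hand the last example shows that $\cM(\mu_T,\mu_T)$ cannot be replaced by $\sup_t\cM(\mu_T,\delta_t)$ in the two-sided estimate of the supremum, even for convex $T$ and fully supported $\mu_T$.
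\smallskip

\noindent
Our last result concerns the duality principle of \cite{Bed}. For a compact metric space $T$ and a nonincreasing $\psi:[0,1]\to[0,\infty]$ let
$$
\cM_\psi(\mu,\delta_t)=\int_0^{\Di(T)}\psi(\mu(B(t,\va)))\,d\va.
$$
In \cite{Bed} the sup-inf and inf-sup of this quantity are compared, with an unspecified constant, for $\psi(p)=\varphi^{-1}(1/p)$, where $\varphi$ is a Young function satisfying a growth condition. Mendel and Naor \cite{MN} showed that on finite spaces inf-sup is at most sup-inf, for continuous $\psi$ with $\psi(0)=\infty$. In the other direction, Lemma 1.4 of Borst, Dadush, Olver and Sinha \cite{BDOS} gives the factor $2$ with an additive diameter term, for finite spaces and $\psi$ of log-concave type. Neither the additive term nor any growth or concavity condition is needed.
\begin{theo}\label{t:dual}
For every compact metric space $T$ and every nonincreasing $\psi:[0,1]\to[0,\infty]$
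$$
\sup_\mu\inf_{t\in T}\cM_\psi(\mu,\delta_t)\ls2\inf_\mu\sup_{t\in T}\cM_\psi(\mu,\delta_t).
$$
In the class of finite metric spaces the constant $2$ is optimal for $\psi(p)=\sqrt{\ln(1/p)}$, and for $\psi(p)=\varphi^{-1}(1/p)$ with any convex increasing bijection $\varphi$ of $[0,\infty)$.
\end{theo}
Theorem \ref{t:point} is proved in Sections \ref{s:path}--\ref{s:lower}. Theorem \ref{t:ell} and Corollary \ref{c:ell} are proved in Sections \ref{s:gaps} and \ref{s:balls}, and Theorem \ref{t:dual} in Section \ref{s:dual}. None of the proofs uses Theorem \ref{t:FT} or Theorem \ref{t:Bed}.

\section{The pathwise bound}\label{s:path}

This section is deterministic. Let $T$ be a compact subset of a real Hilbert space $H$ and fix $t\in T$. For $f\in C(T)$ and $\va>0$ we measure how strongly $f$ has to be tilted to bring its maximum close to $t$:
$$
\beta_f(\va)=\inf\{\|b\|:\ f-\langle b,\cdot\rangle\mbox{ attains its maximum over $T$ in }B(t,\va)\}.
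$$
Here $b\in H$ and $\inf\emptyset=\infty$. The function $\beta_f$ is nonincreasing. A bounded sequence in $H$ has a weakly convergent subsequence, and the corresponding linear functionals converge uniformly on $T$. Hence the infimum is attained when it is finite, and $\beta_f(\va)$ is lower semicontinuous in $(f,\va)$.
\begin{prop}\label{p:path}
For every $f\in C(T)$
$$
\max_Tf-f(t)\ls2\int_0^\infty\beta_f(\va)\,d\va.
$$
\end{prop}
The proof differentiates a quadratically penalized maximum with respect to the penalty, as in \cite{PZ1}, Theorem 2.2 and \cite{Zad}, Proposition 2.3. We then compare the penalized maximizer with the tilted one by a monotonicity argument in the spirit of Minty \cite{Min}.
\smallskip

\begin{proof}
Translating $T$ we may assume that $t=0$. We may also assume that $\beta=\beta_f$ is integrable, so it is finite on $(0,\infty)$ and $\va\beta(\va)\to0$ as $\va\to0$. For a probability measure $\pi$ on $T$ let $\bar\pi\in H$ be its barycenter, and let
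$$
F(\lambda)=\max_\pi\Big(\int f\,d\pi-\frac\lambda2\|\bar\pi\|^2\Big),\qquad\lambda\gs0.
$$
The maximum exists by compactness. The function $F$ is convex, nonincreasing and Lipschitz, and $F(0)=\max_T f$. At each point of differentiability $F'(\lambda)=-\frac12\|\bar\pi\|^2$, where $\pi$ is any maximizer.
\smallskip

\noindent
Fix $\lambda,\va>0$, let $\pi$ be a maximizer and $y=\bar\pi$. Choose $b\in H$ and $x\in T$ such that $\|b\|=\beta(\va)$, $\|x\|\ls\va$ and $x$ maximizes $f-\langle b,\cdot\rangle$. Then
\begin{equation}\label{e:two}
\int f\,d\pi-f(x)\ls\langle b,y-x\rangle,\qquad f(x)-\int f\,d\pi\ls\lambda\langle y,x-y\rangle.
\end{equation}
The first inequality follows from the choice of $x$. The second follows by differentiating along $(1-p)\pi+p\delta_x$ at $p=0$. With $c=b/\lambda$ their sum reads $\langle y-c,y-x\rangle\ls0$. Since
$$
\|x\|^2+\|c\|^2-\|y\|^2=\|x+c-y\|^2-2\langle y-c,y-x\rangle,
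$$
we obtain
\begin{equation}\label{e:minty}
\|y\|^2\ls\va^2+\beta(\va)^2/\lambda^2\qquad\mbox{for all }\va>0.
\end{equation}
Let $r(\lambda)=\inf\{\va>0:\beta(\va)\ls\lambda\va\}$. For $\va>r(\lambda)$ the right side of (\ref{e:minty}) is at most $2\va^2$. Thus $-F'(\lambda)\ls r(\lambda)^2$ almost everywhere. Moreover $\va<r(\lambda)$ implies $\lambda<\beta(\va)/\va$, so
$$
F(0)-F(\infty)\ls\int_0^\infty r(\lambda)^2d\lambda=\int_0^\infty2\va\,|\{\lambda>0:r(\lambda)>\va\}|\,d\va\ls2\int_0^\infty\beta(\va)\,d\va.
$$
Finally the first inequality in (\ref{e:two}) gives
$$
F(\lambda)\ls\max_{B(0,\va)}f+\va\beta(\va)+\frac{\beta(\va)^2}{2\lambda}.
$$
Letting $\lambda\to\infty$ and then $\va\to0$ we get $F(\infty)\ls f(0)$.
\end{proof}

\section{Gaussian estimates}\label{s:tools}

We need two classical facts. The first is the isoperimetric inequality of Borell \cite{Bor} and Sudakov and Tsirelson \cite{ST}; see also \cite{Led}. Below $\xi$ is a standard Gaussian variable.
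\begin{lema}[Isoperimetry]\label{l:iso}
Let $\gamma$ be a centered Gaussian measure on a separable Banach space and let $\cO$ be the closed unit ball of its Cameron--Martin space. If $A$ is closed and $\gamma(A)=\P(\xi\ls z)$, then $\gamma(A+u\cO)\gs\P(\xi\ls z+u)$ for all $u\gs0$.
\end{lema}
\begin{coro}\label{c:iso}
In this setting
$$
\int\inf\{u\gs0:f\in A+u\cO\}\,\gamma(df)\ls\sqrt{2\ln(1/\gamma(A))}.
$$
\end{coro}
\begin{proof}
We may assume that $0<\gamma(A)<1$. By Lemma \ref{l:iso} the integral is at most $\E Z$, where $Z=(\xi-z)_+$. As $Z$ is a $1$-Lipschitz function of $\xi$, Gaussian concentration gives $\P(Z\ls\E Z-u)\ls e^{-u^2/2}$. For $u=\E Z$ the left side equals $\gamma(A)$.
\end{proof}
The second fact follows from the Cameron--Martin formula and the Schwarz inequality.
\begin{lema}[Shifts]\label{l:CM}
Let $\gamma$ be the standard Gaussian product measure on $\R^\N$. For every Borel set $A$ and $w\in\ell^2$ we have $\gamma(A-w)\ls\gamma(A)^{1/2}\exp(\|w\|^2/2)$.
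\end{lema}

\section{The lower bound at every point}\label{s:lower}

We now prove Theorem \ref{t:point}. Identify $s\in T$ with $X(s)$, so that $T$ is a compact subset of the closed linear span $H$ of the process in $L^2$. The law $\gamma$ of $X$ on $C(T)$ has Cameron--Martin ball $\cO=\{\langle b,\cdot\rangle:\|b\|\ls1\}$. The set
$$
A_\va=\Big\{f\in C(T):\ \max_{B(t,\va)}f=\max_Tf\Big\}
$$
is closed, $\gamma(A_\va)=\mu_T(B(t,\va))$, and $\beta_f(\va)=\inf\{u:f\in A_\va+u\cO\}$. By Proposition \ref{p:path} and Corollary \ref{c:iso}
$$
\E\sup_{s\in T}X(s)=\E\Big(\max_TX-X(t)\Big)\ls2\int_0^\infty\E\beta_X(\va)\,d\va\ls2\sqrt2\,\cM(\mu_T,\delta_t).
$$
This is (\ref{e:point}). To get (\ref{e:local}) apply it to $T'=B(t,\delta)$. Indeed $\mu_{T'}(B(t,\va))$ is at least $\mu_T(B(t,\va))$ for $\va<\delta$ and equals $1$ for $\va\gs\delta$. It remains to show that the constant is optimal.
\begin{prop}\label{p:sharp}
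For every $C<2\sqrt2$ there is a centered Gaussian process on a finite set $T$ and a point $o\in T$ such that $\E\max_TX>C\cM(\mu_T,\delta_o)$.
\end{prop}
\begin{proof}
Fix $q>1$ and integers $N,J\gs2$. Let $g_k,\xi_j$ be independent standard Gaussian variables. The set $T$ consists of $o$ and of the pairs $(I,j)$, where $\emptyset\ne I\subset\{1,\dots,N\}$ and $1\ls j\ls J$. Put
$$
X(o)=0,\qquad X(I,j)=\sum_{k\in I}\Big(q^{-k}g_k+\frac{\xi_j}{\sqrt{2\ln J}}\Big).
$$
The variable $\eta_J=\max_{j\ls J}\xi_j/\sqrt{2\ln J}$ tends to $1$ in $L^1$ as $J\to\infty$. We have $\max_TX=\sum_{k\ls N}(q^{-k}g_k+\eta_J)_+$, and therefore
\begin{equation}\label{e:sh1}
\liminf_{J\to\infty}\E\max_TX\gs N.
\end{equation}
The maximizer corresponds to $I_J=\{k:q^{-k}g_k+\eta_J>0\}$, and it is $o$ when $I_J$ is empty. Thus
$$
d(\tau,o)^2=\sum_{k\in I_J}q^{-2k}+\frac{|I_J|^2}{2\ln J}\ \longrightarrow\ R^2:=\sum_{k\ls N}q^{-2k}1_{\{g_k>-q^k\}}
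$$
in probability. The variables $d(\tau,o)$ are uniformly bounded and $\P(\tau=o)\to\P(R=0)>0$. By dominated convergence
\begin{equation}\label{e:sh2}
\lim_{J\to\infty}\cM(\mu_T,\delta_o)=\int_0^\infty\sqrt{\ln(1/\P(R\ls\va))}\,d\va.
\end{equation}
Let $\va_k=q^{-k}(q^2-1)^{-1/2}$, so that $\va_k^2=\sum_{j>k}q^{-2j}$, and let $H_k=-\sum_{j=1}^k\ln\P(g_j\ls-q^j)$. Then $R\ls\va_0$, $\P(R\ls\va_k)\gs e^{-H_k}$ for $k\ls N$, and $\P(R=0)=e^{-H_N}$. So (\ref{e:sh2}) is at most
$$
\va_N\sqrt{H_N}+(q-1)\sum_{k=1}^N\va_k\sqrt{H_k}.
$$
As $k\to\infty$ we have $H_k\sim q^{2k+2}/(2(q^2-1))$, hence $\va_k\sqrt{H_k}\to q/(\sqrt2(q^2-1))$. The last display is therefore asymptotic to $Nq/(\sqrt2(q+1))$ as $N\to\infty$. In view of (\ref{e:sh1}) it suffices to choose $q$ with $\sqrt2(q+1)/q>C$, then $N$ large, and then $J$ large.
\end{proof}
Increment bounds alone do not imply (\ref{e:point}) with any constant. On $\{0,\dots,n\}$ let $X(0)=Y(0)=0$, $X(i)=g_i$ and $Y(i)=\sigma|g_i|$, where $\sigma$ is an independent random sign. The process $Y$ is centered and $|Y(i)-Y(j)|\ls|X(i)-X(j)|$ for all $i,j$. The law $\mu$ of its maximizer has mass $1/2$ at $0$, so $\cM(\mu,\delta_0)=\sqrt{\ln2}$ in the metric of $X$. However $\E\max Y=\frac12\E\max_{i\ls n}|g_i|\to\infty$.

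\section{Gaps of an ellipsoid}\label{s:gaps}

Here we prove the first inequality of Theorem \ref{t:ell}. In this section and the next, products and quotients of sequences are taken coordinatewise, $\gamma$ is the law of $g=(g_i)$, and $\mu=\mu_\cE$. Almost surely $ag\in\ell^2$, and then the series defining $X$ converges uniformly on $\cE$. By the Schwarz inequality the maximum of $X$ equals $\|ag\|$ and is attained at $\tau(g)$, where
$$
\tau(z)=\frac{a^2z}{\|az\|}.
$$
Jensen's inequality gives $\E\|ag\|\gs\sqrt{2/\pi}\,\|a\|$. Thus by Theorem \ref{t:point}
\begin{equation}\label{e:base}
\|a\|\ls K\cM(\mu,\delta_x)\qquad\mbox{for all }x\in\cE.
\end{equation}
\begin{lema}\label{l:gaps}
We have $\sum_{n\in G}\sqrt n\,a_n\ls4\|a\|$. Each $d_n$ is $1$-Lipschitz and for $x\in\cE$
\begin{equation}\label{e:dn}
a_n(1-\|x/a\|)\ls d_n(x)\ls a_n\Big(1-\sum_{i\ls n}x_i^2/a_i^2\Big)^{1/2}.
\end{equation}
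\end{lema}
\begin{proof}
If $n\in G$ and $l>n$ then
$$
la_l^2=na_l^2+(l-n)a_l^2\ls na_{n+1}^2+s_n^2\ls2nb_n^2\ls na_n^2/2.
$$
Since $na_n^2\ls\|a\|^2$, the first claim follows by summing a geometric series.
\smallskip

\noindent
The Lipschitz property is clear. If $y\in\R^n$ lies on the surface in the definition of $d_n$, then
$$
1-\|x/a\|\ls\Big(\sum_{i\ls n}\frac{(y_i-x_i)^2}{a_i^2}\Big)^{1/2}\ls\frac1{a_n}\Big(\sum_{i\ls n}(y_i-x_i)^2\Big)^{1/2}.
$$
For the upper bound let $\kappa^2=1-\sum_{i\ls n}x_i^2/a_i^2$, $\kappa\gs0$. We reach the surface by increasing $|x_n|$ to $(x_n^2+a_n^2\kappa^2)^{1/2}$, which is a move of length at most $a_n\kappa$.
\end{proof}
A large gap forces the first $n$ coordinates of the maximizer to stay close to this surface.
\begin{lema}\label{l:trap}
If $x\in\cE$ and $d_n(x)>0$, then $\mu(B(x,d_n(x)/2))\ls(5b_n/d_n(x))^n$.
\end{lema}
\begin{proof}
Write $D=d_n(x)$, $Y=\sum_{i>n}a_i^2g_i^2$ and $W=\sum_{i\ls n}g_i^2$. If $\|\tau(g)-x\|\ls D/2$, then by Lemma \ref{l:gaps}
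$$
D/2\ls d_n(\tau(g))\ls a_n\sqrt Y/\|ag\|\ls\sqrt{Y/W}.
$$
So the probability in question is at most
$$
\E\exp\Big(\frac{Y-D^2W/4}{4b_n^2}\Big)=\Big(1+\frac{D^2}{8b_n^2}\Big)^{-n/2}\prod_{i>n}\Big(1-\frac{a_i^2}{2b_n^2}\Big)^{-1/2}.
$$
As $(1-u)^{-1/2}\ls e^u$ on $[0,1/2]$, the product is at most $\exp(s_n^2/(2b_n^2))\ls e^{n/2}$. It remains to note that $8e<25$.
\end{proof}
If $d_n(x)>5b_n$ and $l>n$, then $d_l(x)\ls a_l\ls b_n<d_n(x)/5$. Hence the intervals $(d_n(x)/4,d_n(x)/2]$ that correspond to such $n$ are disjoint. Integrating over them and using Lemma \ref{l:trap} we get
$$
\sum_{n:\,d_n(x)>5b_n}d_n(x)\sqrt{n\ln\frac{d_n(x)}{5b_n}}\ls4\cM(\mu,\delta_x).
$$
For $d_n(x)>0$ write $a_n/b_n=(d_n(x)/5b_n)(5a_n/d_n(x))$. The function $u\sqrt{\ln(5/u)}$ is bounded on $(0,1]$, so
$$
\Lambda(x)\ls4\cM(\mu,\delta_x)+K\sum_{n\in G}\sqrt n\,a_n\ls4\cM(\mu,\delta_x)+K\|a\|.
$$
Together with (\ref{e:base}) this proves the first inequality of Theorem \ref{t:ell}.

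\section{Small balls in an ellipsoid}\label{s:balls}

We turn to lower bounds for $\mu(B(x,\va))$. The difficulty is the random normalization in $\tau(g)$. We deal with it by constructing two approximations of $x$, one inside $\cE$ and one on or outside its surface, and moving along the segment between them.
\begin{lema}\label{l:interp}
Let $x\in\cE$ and $0<\va\ls2a_1$. For $j=0,1$ let $c_j>0$, let $v^j$ be a sequence with $v^j/a\in\ell^2$, and put $\theta^j(z)=v^j+c_jaz$. Suppose that for all $z$ in a Borel set $E\subset\R^\N$
$$
\|\theta^0(z)\|\ls1\ls\|\theta^1(z)\|\ls15,\qquad\|a\theta^j(z)-x\|\ls\va/2,\quad j=0,1.
$$
Then
$$
\ln\frac1{\mu(B(x,\va))}\ls2\ln\frac1{\gamma(E)}+2\ln\frac{66a_1}\va+\max_{j=0,1}\frac{\|v^j/a\|^2}{c_j^2}.
$$
\end{lema}
\begin{proof}
For $p\in[0,1]$ define $v^p$, $c_p$ and $\theta^p$ by linear interpolation, and let $w^p=v^p/(c_pa)$. Then $\|w^p\|\ls\max_j\|v^j/a\|/c_j$ and $\theta^p(z)=c_pa(z+w^p)$. Consequently $\tau(z+w^p)=a\theta^p(z)/\|\theta^p(z)\|$ whenever $\theta^p(z)\ne0$.
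\smallskip

\noindent
Let $J=\lceil64a_1/\va\rceil\ls66a_1/\va$. For $z\in E$ the function $p\mapsto\|\theta^p(z)\|$ is $16$-Lipschitz and takes the value $1$. So for some $p\in\{1/J,2/J,\dots,1\}$ it differs from $1$ by at most $\va/(4a_1)\ls1/2$. For this $p$
$$
\|\tau(z+w^p)-x\|\ls a_1\big|1-\|\theta^p(z)\|\big|+\|a\theta^p(z)-x\|\ls\va.
$$
Thus $E$ is covered by $J$ sets of the form $A-w^p$, where $A=\{z:\tau(z)\in B(x,\va)\}$. Now apply Lemma \ref{l:CM}.
\end{proof}
Next we introduce the scales. For $k\gs0$ let $\alpha_k=2^{-k}a_1$, $n_k=\max\{i:a_i\gs\alpha_k\}$ and
$$
N_k=\sum_i\ln\Big(1+\frac{a_i^4}{\alpha_k^4}\Big),\qquad m_k=\alpha_k^2N_k,\qquad M_k=\sum_{j\gs k}m_j.
$$
Since $\ln(1+u)\gs\min(1,u)\ln2$, we have
\begin{equation}\label{e:Nk}
n_k+\alpha_k^{-4}\sum_{i>n_k}a_i^4\ls N_k/\ln2.
\end{equation}
For $y\in\cE$ define
$$
U_k(y)=1-\sum_i\frac{y_i^2}{a_i^2+\alpha_k^2},\qquad V_k(y)=\sum_i\frac{\alpha_k^2y_i^2}{(a_i^2+\alpha_k^2)^2}.
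$$
With $u=y/a$ and $q_{i,k}=\alpha_k^2/(a_i^2+\alpha_k^2)$ these can be written as
\begin{equation}\label{e:UV}
U_k(y)=1-\|u\|^2+\sum_iu_i^2q_{i,k},\qquad V_k(y)=\sum_iu_i^2q_{i,k}(1-q_{i,k}).
\end{equation}
In particular $0\ls V_k(y)\ls U_k(y)\ls1$ and $U_k(y)>0$. From now on we fix $x\in\cE$, write $U_k=U_k(x)$, $V_k=V_k(x)$, and set
$$
\rho_k=\alpha_k\Big(\sqrt{V_k}+\sqrt{U_km_k/M_k}\Big),\qquad h_k=\alpha_k^{-1}\Big(\sqrt{m_k}+\sqrt{M_kV_k/U_k}\Big).
$$
Note that $\sqrt{N_k}\ls h_k\ls2\sqrt{M_k}/\alpha_k$.
\begin{lema}\label{l:scales}
The following estimates hold.
\begin{enumerate}
\item[(i)] $M_0\ls K\|a\|^2$ and $K^{-1}M_k\ls m_k+s_{n_k}^2\ls KM_k$.
\item[(ii)] $h_{k+1}\ls8h_k$.
\item[(iii)] $\sum_km_k/\sqrt{M_k}\ls K\|a\|$ and $\sum_k\rho_kh_k\ls K\|a\|$.
\end{enumerate}
\end{lema}
\begin{proof}
(i) The sum of $u^{-2}\ln(1+u^4)$ over a geometric progression of ratio $2$ is at most $K$. So each index $i$ contributes at most $Ka_i^2$ to $M_k$, which gives the bound on $M_0$. An index $i>n_k$ contributes at least $K^{-1}a_i^2$, because $a_i/2<\alpha_j\ls a_i$ for some $j>k$. An index $i\ls n_k$ contributes at most
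$$
\alpha_k^2\sum_{l\gs0}4^{-l}\big(\ln(1+a_i^4/\alpha_k^4)+4l\ln2\big)\ls K\alpha_k^2\ln(1+a_i^4/\alpha_k^4).
$$
Since also $m_k\ls M_k$, the claim follows.
\smallskip

\noindent
(ii) Comparing term by term we get $m_{k+1}\ls4m_k$, $V_{k+1}\ls4V_k$ and, from (\ref{e:UV}), $U_{k+1}\gs U_k/4$. Moreover $M_{k+1}\ls M_k$.
\smallskip

\noindent
(iii) We have $m_k/\sqrt{M_k}\ls2(\sqrt{M_k}-\sqrt{M_{k+1}})$, which gives the first bound. Next,
$$
q_{i,k}-q_{i,k+1}=\frac{3a_i^2\alpha_k^2}{(a_i^2+\alpha_k^2)(4a_i^2+\alpha_k^2)}\gs\frac34q_{i,k}(1-q_{i,k}).
$$
Hence $V_k\ls\frac43(U_k-U_{k+1})$, and the same telescoping yields $\sum_kV_k/\sqrt{U_k}\ls8/3$. Finally
$$
\rho_kh_k=\sqrt{\frac{U_k}{M_k}}\Big(\sqrt{m_k}+\sqrt{\frac{M_kV_k}{U_k}}\Big)^2\ls\frac{2m_k}{\sqrt{M_k}}+2\sqrt{M_0}\frac{V_k}{\sqrt{U_k}}.
$$
\end{proof}
Call $k$ singular if $\alpha_k>2b_{n_k}$, and regular otherwise. If $k$ is singular then $n_k\in G$. Define
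$$
r_k=\rho_k\ \mbox{ for regular }k,\qquad r_k=\alpha_k+d_{n_k}(x)\ \mbox{ for singular }k.
$$
Since $\rho_k\ls2\alpha_k$, $d_n(x)\ls a_n$ and $n_k\to\infty$, we have $r_k\to0$. Our small ball estimate is the following.
\begin{prop}\label{p:balls}
There are universal constants $K_0,K$ such that for all $x\in\cE$, $k\gs0$ and $K_0r_k\ls\va\ls2a_1$
$$
\sqrt{\ln\frac1{\mu(B(x,\va))}}\ls K\Big(h_k+\sqrt{\ln\frac{4a_1}\va}\Big).
$$
\end{prop}
\begin{proof}
Write $\alpha=\alpha_k$, $n=n_k$, $m=m_k$, $s=s_n$ and $S=(m+s^2)^{1/2}$. By Lemma \ref{l:scales}(i), $S^2$ and $M_k$ are comparable. Let $E_0$ be the set of $z\in\R^\N$ such that $|z_i|\ls\alpha^2/a_i^2$ for $i\ls n$ and
$$
\frac{s^2}4\ls\sum_{i>n}a_i^2z_i^2\ls16s^2,\qquad\sum_{i>n}a_i^4z_i^2\ls16\sum_{i>n}a_i^4.
$$
The variable $\sum_{i>n}a_i^2g_i^2$ has mean $s^2$ and second moment at most $3s^4$. By the Paley--Zygmund and Markov inequalities the displayed conditions hold with probability at least $\frac3{16}-\frac2{16}$. Also $\P(|g_i|\ls u)\gs u/3$ for $0\ls u\ls1$. Therefore
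\begin{equation}\label{e:E0}
\gamma(E_0)\gs\frac1{16}\prod_{i\ls n}\frac{\alpha^2}{3a_i^2}\gs e^{-KN_k}.
\end{equation}
By (\ref{e:Nk}), every $z\in E_0$ satisfies
\begin{equation}\label{e:z}
\frac{s^2}4\ls\|az\|^2\ls n\alpha^2+16s^2\ls16S^2,\qquad\|a^2z\|^2\ls n\alpha^4+16\sum_{i>n}a_i^4\ls25\alpha^2m.
\end{equation}
We first construct the inner point for Lemma \ref{l:interp}. Let $y\in\cE$, to be specified below, and write $U=U_k(y)$, $V=V_k(y)$. Put
$$
v^0=\frac{ay}{a^2+\alpha^2},\qquad c_0=\frac{\sqrt U}{20S}.
$$
Directly from the definitions
\begin{equation}\label{e:v0}
\|v^0\|^2=1-U-V,\qquad\|v^0/a\|=\sqrt V/\alpha,\qquad\|av^0-y\|=\alpha\sqrt V.
\end{equation}
For $z\in E_0$ we have $|\langle v^0,az\rangle|\ls\|v^0/a\|\,\|a^2z\|\ls5S\sqrt U$. Hence
\begin{equation}\label{e:inner}
\|\theta^0(z)\|^2\ls1-U+\frac U2+\frac U{25}\ls1,\qquad\|a\theta^0(z)-y\|\ls\alpha\sqrt V+\frac{\alpha\sqrt{Um}}{4S}.
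\end{equation}
Now we choose $y$, $v^1$ and $c_1$, in three cases. In each of them we take $E=E_0\cap\{\langle v^1,az\rangle\gs0\}$. By symmetry $\gamma(E)\gs\gamma(E_0)/2$, and on $E$
$$
\|\theta^1(z)\|^2\gs\|v^1\|^2+c_1^2\|az\|^2.
$$
{\it Case 1: $s^2\gs n\alpha^2/4$.} Then $k$ is regular. Take $y=x$, $v^1=v^0$ and $c_1=3\sqrt U/s\gs c_0$. On $E$ we have $\|\theta^1\|^2\gs1-2U+9U/4\gs1$. By (\ref{e:z}), $\|az\|^2\ls20s^2$, so $\|\theta^1\|\ls1+3\sqrt{20}\ls15$. Since $\sum_{i>n}a_i^4\ls\alpha^2s^2$, (\ref{e:z}) also gives
$$
\|a^2z\|\ls5\alpha\min(s,\sqrt m)\ls5\sqrt2\,\alpha s\sqrt m/S.
$$
Thus $\|a\theta^j-x\|\ls K\rho_k$ for $j=0,1$. Moreover $\|v^j/a\|/c_j\ls20S\sqrt{V/U}/\alpha\ls Kh_k$.
\smallskip

\noindent
{\it Case 2: $s^2<n\alpha^2/4$ and $a_{n+1}\gs\alpha/2$.} Again $k$ is regular, and $S^2\ls2m$ by (\ref{e:Nk}). Take $y=x$, $c_1=c_0$ and $v^1=v^0\pm2\sqrt U e_{n+1}$. Here $e_{n+1}$ is the coordinate vector and the sign is that of $v^0_{n+1}$, or $+$ if this coordinate vanishes. Then $\|v^1\|^2\gs1-2U+4U$, so $1\ls\|\theta^1\|\ls3$ on $E$. Furthermore
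$$
\|a\theta^1-a\theta^0\|\ls2\alpha\sqrt U\ls2\sqrt2\,\alpha\sqrt{Um}/S,
$$
and hence $\|a\theta^j-x\|\ls K\rho_k$. Finally $\|v^j/a\|\ls5\sqrt U/\alpha$, so $\|v^j/a\|/c_j\ls100S/\alpha\ls K\sqrt{N_k}\ls Kh_k$.
\smallskip

\noindent
{\it Case 3: $s^2<n\alpha^2/4$ and $a_{n+1}<\alpha/2$.} This means exactly that $k$ is singular. As before $S^2\ls2m$. Let $(y_1,\dots,y_n)$ be a point of the surface that realizes the distance $d_n(x)$, and let $y_i=0$ for $i>n$. Since $\sum_{i>n}x_i^2\ls a_{n+1}^2$, we have $\|x-y\|\ls d_n(x)+\alpha$. Take $v^1=y/a$ and $c_1=c_0$. Then $\|v^1\|=1$, so $1\ls\|\theta^1\|\ls2$ on $E$. By (\ref{e:z}) and (\ref{e:inner}), $\|a\theta^j-y\|\ls2\alpha$, and therefore $\|a\theta^j-x\|\ls3r_k$. For $i\ls n$ we have $q_{i,k}\gs\alpha^2/(2a_i^2)$, so (\ref{e:UV}) gives $\|v^1/a\|^2\ls2U/\alpha^2$. Together with (\ref{e:v0}) this yields $\|v^j/a\|/c_j\ls KS/\alpha\ls K\sqrt{N_k}\ls Kh_k$.
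\smallskip

\noindent
In all three cases Lemma \ref{l:interp} applies to $\va\gs K_0r_k$, if $K_0$ is a large enough universal constant. The result follows from (\ref{e:E0}) and $\ln2\ls N_k\ls h_k^2$.
\end{proof}
We can now prove the second inequality of Theorem \ref{t:ell}. For $0<\va\ls2a_1=\Di(\cE)$ we use Proposition \ref{p:balls} with the least $k$ such that $K_0r_k\ls\va$. If this least index is $k+1$, then $K_0r_{k+1}\ls\va<K_0r_k$. Since $a_1h_0\ls2\sqrt{M_0}$, integration and Lemma \ref{l:scales}(i),(ii) give
\begin{equation}\label{e:sum}
\cM(\mu,\delta_x)\ls K\|a\|+K\sum_{k\gs0}(r_k-r_{k+1})_+h_k.
\end{equation}
By Lemma \ref{l:scales}(iii) the regular indices contribute at most $K\|a\|$. For singular $k$ we have seen that $m_k+s_{n_k}^2\ls2m_k$, so $M_k\ls Km_k$. Hence $h_k\ls K\sqrt{N_k}$ for such $k$, and
\begin{equation}\label{e:sing}
\sum_{k\ {\rm singular}}\alpha_kh_k\ls2\sum_{k\ {\rm singular}}\sqrt{M_k}\ls K\sum_k\frac{m_k}{\sqrt{M_k}}\ls K\|a\|.
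\end{equation}
The singular indices split into the disjoint blocks $\{k:2b_n<\alpha_k\ls a_n\}$, $n\in G$, and $n_k=n$ on the $n$-th block. Let $\{k',\dots,k''\}$ be a nonempty block. For $k'\ls k<k''$ we have $r_k-r_{k+1}\ls\alpha_k$, while $r_{k''}-r_{k''+1}\ls\alpha_{k''}+d_n(x)$. So the only term of this block not covered by (\ref{e:sing}) is $d_n(x)h_{k''}$. To bound it, note that $\sum_{i>n}a_i^4\ls nb_n^4\ls n\alpha_{k''}^4/16$, whence
$$
N_{k''}\ls N_{k'}+4n\ln\frac{\alpha_{k'}}{\alpha_{k''}}+\frac n{16}\ls N_{k'}+4n\ln\frac{a_n}{b_n}.
$$
Since $d_n(x)\ls a_n\ls2\alpha_{k'}$, we conclude that
$$
d_n(x)h_{k''}\ls Kd_n(x)\sqrt{N_{k''}}\ls K\alpha_{k'}h_{k'}+Kd_n(x)\sqrt{n\ln(a_n/b_n)}.
$$
Summing over the blocks and using (\ref{e:sum}) and (\ref{e:sing}) we obtain $\cM(\mu,\delta_x)\ls K(\|a\|+\Lambda(x))$. Theorem \ref{t:ell} is proved.
\smallskip

\noindent
It remains to deduce Corollary \ref{c:ell}. Full support follows from Proposition \ref{p:balls}, because $r_k\to0$. By (\ref{e:dn}) the series in (\ref{e:crit}) equals $\Lambda(0)$, and $\Lambda(x)\ls\Lambda(0)$ for all $x\in\cE$. Moreover $\Lambda(x)\gs(1-\|x/a\|)\Lambda(0)$ when $\|x/a\|<1$. This gives the criterion and the statement on divergence. If $a_n\ls La_{n+1}$ for all $n$, then $a_n/b_n\ls L$, and Lemma \ref{l:gaps} yields $\Lambda(0)\ls4\sqrt{\ln L}\,\|a\|$. In the example $a_{i+1}\ls a_i/e$, so $s_n^2\ls2a_{n+1}^2$ and $b_n=a_{n+1}$ for $n\gs2$. Every $n\gs2$ is then a gap, and the $n$-th term of (\ref{e:crit}) equals $\sqrt n$.

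\section{The duality constant}\label{s:dual}

Theorem \ref{t:dual} follows from a comparison of two measures at all radii simultaneously. Its proof is the Vitali selection argument.
\begin{lema}\label{l:vitali}
Let $\mu,\nu$ be Borel probability measures on a compact metric space $(T,d)$. There is a point $t\in T$ such that $\mu(B(t,2r))\gs\nu(B(t,r))$ for all $r>0$.
\end{lema}
\begin{proof}
Suppose that for each $t$ there is $r_t>0$ with
\begin{equation}\label{e:bad}
\mu(B(t,2r_t))<\nu(B(t,r_t)).
\end{equation}
The balls are closed, so $\mu(B(t,2r_t+3\eta_t))<\nu(B(t,r_t))$ for some $\eta_t>0$. Then (\ref{e:bad}) holds at every point $s$ with $d(s,t)<\eta_t$, with the radius $r_t+\eta_t$. By compactness we may therefore assume that $t\mapsto r_t$ takes finitely many values.
\smallskip

\noindent
Select points $t_1,t_2,\dots$ as follows: $t_j$ has the largest radius among the points outside $\bigcup_{i<j}B(t_i,2r_{t_i})$. For $i<j$ we have $d(t_i,t_j)>2r_{t_i}\gs r_{t_i}+r_{t_j}$. So the balls $B(t_i,r_{t_i})$ are disjoint, and by compactness the selection stops after finitely many steps. At that moment the doubled balls cover $T$, and
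$$
1\ls\sum_i\mu(B(t_i,2r_{t_i}))<\sum_i\nu(B(t_i,r_{t_i}))\ls1,
$$
a contradiction.
\end{proof}
Given $\mu$ and $\nu$, take $t$ from Lemma \ref{l:vitali}. Then
\begin{equation}\label{e:dual}
\cM_\psi(\mu,\delta_t)\ls\int_0^{\Di(T)}\psi(\nu(B(t,\va/2)))\,d\va\ls2\cM_\psi(\nu,\delta_t),
\end{equation}
which proves the inequality of Theorem \ref{t:dual}.
\smallskip

\noindent
For optimality we use the star, as in \cite{MN}. It has a center $o$ and $n\gs2$ leaves, at distance $1$ from $o$ and at distance $2$ from each other. Let $\mu$ be uniform on the leaves and let $\nu=p\delta_o+(1-p)\mu$, where $0<p<1$. For the functions $\psi$ listed in the theorem $\psi(0)=\infty$, so
$$
\inf_t\cM_\psi(\mu,\delta_t)=2\psi(1/n),\qquad\sup_t\cM_\psi(\nu,\delta_t)\ls\psi((1-p)/n)+\psi(p).
$$
Moreover $\psi(1/n)\to\infty$ and $\limsup_n\psi((1-p)/n)/\psi(1/n)\ls1/(1-p)$. This is clear in the logarithmic case, and in the other case it follows from the concavity of $\varphi^{-1}$. Letting $n\to\infty$ and then $p\to0$ completes the proof of Theorem \ref{t:dual}.
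\smallskip

\noindent
Finally, Theorem \ref{t:point} and (\ref{e:dual}) with $\mu=\mu_T$ give
$$
\E\sup_{t\in T}X(t)\ls4\sqrt2\,\sup_{t\in T}\cM(\nu,\delta_t)
$$
for every $\nu$. Thus the pointwise bound recovers the upper estimate of Theorem \ref{t:FT} for continuous processes, with no chaining argument.

\end{document}
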